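# Bounded feedback stabilizability in Banach spaces under an $\ell^p$-factorization condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $y'=Ay+Bu$ in complex Banach spaces, where $B$ takes values in the extrapolation space $X_{-1}$. We assume that the semigroup satisfies an asymptotic norm continuity condition, as every analytic semigroup does, and that a regularization of $B$ is a norm limit of operators factoring through $\ell^p$ ($1\le p<\infty$) or $c_0$. We prove that stabilizability, stabilizability by a bounded static feedback, and right invertibility of $[\lambda-A,-B]$ on the closed right half-plane are then equivalent. In separable Hilbert spaces, this removes the spectral splitting hypothesis from a theorem of Ma, Trélat, Wang and Yu. The result also covers analytic semigroups on $L^p(\Omega)$ with $D(A)\subset W^{1,p}_{\rm loc}(\Omega)$, for any open set $\Omega$ and any control space. An example shows that the factorization assumption cannot be omitted.

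## 1 Introduction and main results

**Notations.** All Banach spaces are complex. We write $\mathcal L(Y;Z)$ for the bounded linear operators from $Y$ to $Z$, and $\mathcal L(Y):=\mathcal L(Y;Y)$. Right inverses are always bounded and linear. Let $\Pi:=\{\operatorname{Re}\lambda\ge0\}$ and $\mathbb C^+_{-\alpha}:=\{\operatorname{Re}\lambda>-\alpha\}$.

The letter $W$ denotes one of the spaces $\ell^p$ ($1\le p<\infty$) or $c_0$, so that $W^n$ is isomorphic to $W$ for every $n\ge1$. An operator in $\mathcal L(Y;Z)$ is *$W$-approximable* if it is a norm limit of products $GG'$ with $G'\in\mathcal L(Y;W)$ and $G\in\mathcal L(W;Z)$.

### 1.1 Reminders and preliminaries

Let $X$ and $U$ be Banach spaces, and let $A$ generate a $C_0$-semigroup $S(\cdot)$ on $X$. Fix a real $\rho_0$ larger than the growth bound of $S(\cdot)$, and put $R:=(\rho_0-A)^{-1}$. Let $X_1$ be $D(A)$ with the graph norm. For $s\ge0$, let $X_{-s}$ be the completion of $X$ for the norm $\|R^sx\|$. The extensions of $A$, $R$ and $S(\cdot)$ to these spaces keep their names. The dual of $X_{-1}$ is identified with $D(A^*)$.

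The pair $[A,B]$ stands for the system
$$y'(t)=Ay(t)+Bu(t),\qquad t>0.$$
We use three assumptions.

- $(H_1)$ There is $\tau>0$ such that $\limsup_{h\to0^+}\|S(\tau+h)-S(\tau)\|<1$.
- $(H_2)$ $B\in\mathcal L(U;X_{-1})$.
- $(H_3)$ The operator $R^2B\in\mathcal L(U;X)$ is $W$-approximable for some $W$.

**Remark 1.1.** (i) Assumption $(H_1)$ holds for eventually norm continuous semigroups, and so for analytic ones and eventually compact ones. It also holds for the direct sum of a semigroup with bounded generator and an exponentially stable semigroup.

(ii) Given $(H_2)$, Assumption $(H_3)$ holds if at least one of $X$ and $U$ is a separable Hilbert space or is isomorphic to some $W$. It also holds, for every $U$ and $B$, if $X=L^p(\Omega)$ with $1\le p<\infty$ and $D(A)\subset W^{1,p}_{\rm loc}(\Omega)$ (Proposition 5.1).

**Definition 1.2.** Let $s\in[0,1]$. The pair $[A,B]$ is *stabilizable in $X_{-s}$* if there are an exponentially stable $C_0$-semigroup $\mathcal T(\cdot)$ on $X_{-s}$, with generator $M$, and $K\in\mathcal L(D(M);U)$ such that
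$$Mx=Ax+BKx\quad\text{in }X_{-2},\qquad x\in D(M).\tag{1.1}$$
We then say that $K$ *stabilizes* $[A,B]$ in $X_{-s}$. The feedback law is *bounded* if $K\in\mathcal L(X_{-s};U)$. The pair is *rapidly* stabilizable if every exponential decay rate can be achieved.

For bounded $K$, condition (1.1) says exactly that the orbits of $\mathcal T(\cdot)$ are mild solutions of $y'=Ay+BKy$. One direction follows from Duhamel's formula and density, and the other by differentiating that formula in $X_{-2}$ at $t=0$.

### 1.2 Problems and motivation

Ma, Trélat, Wang and Yu [15, Theorem 1.12] work in separable Hilbert spaces under the following hypotheses:

- $(A_1)$ $S(\cdot)$ is analytic.
- $(A_2)$ $B\in\mathcal L(U;X_{-\gamma})$ for some $\gamma\in[0,1)$.
- $(A_3)$ For every $\alpha>0$, $S(\cdot)$ is the direct sum of an exponentially stable semigroup and a semigroup whose generator is bounded, with spectrum in $\mathbb C^+_{-\alpha}$.

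Let $\mathcal X:=X$ if $\gamma<1/2$ and $\mathcal X:=X_{-1/2}$ otherwise. They show that four properties coincide: stabilizability in $\mathcal X$ in the sense of [14], stabilizability with bounded feedback in $\mathcal X$, the same in $X$, and the validity of the Hautus inequality
$$\|\varphi\|^2\le C\big(\|(\lambda-A^*)\varphi\|^2+\|B^*\varphi\|^2\big),\qquad\varphi\in D(A^*),\tag{1.2}$$
uniformly for $\lambda$ in some half-plane $\mathbb C^+_{-\alpha}$.

Their feedback is obtained by inverting a Gramian on the summand with bounded generator. This raises two questions.

- $(P1)$ Does the theorem survive without the splitting $(A_3)$?
- $(P2)$ Is there a frequency-domain characterization of stabilizability with bounded feedback outside Hilbert spaces?

Hypothesis $(A_3)$ is restrictive even for bounded generators. It fails for the unilateral shift on $\ell^2$, which commutes with no nontrivial projection. In $(P2)$, neither the Gramian nor the Riccati construction is available, and a stabilizing control for each initial state need not yield a linear feedback.

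### 1.3 Main result and novelties

Define the Hautus operator
$$\mathcal H(\lambda):X\times U\to X_{-1},\qquad\mathcal H(\lambda)(x,u):=(\lambda-A)x-Bu.$$

**Theorem 1.3.** *Assume $(H_1)$, $(H_2)$ and $(H_3)$. Then (i)–(iv) below are equivalent.*

*(i) The pair $[A,B]$ is stabilizable in $X_{-s}$ for some $s\in[0,1]$.*

*(ii) Some $K\in\mathcal L(X;U)$ stabilizes $[A,B]$ in $X$.*

*(iii) A single $K\in\mathcal L(X_{-2};U)$ stabilizes $[A,B]$ in $X_{-s}$ for every $s\in[0,1]$.*

*(iv) The operator $\mathcal H(\lambda)$ is right invertible for every $\lambda\in\Pi$.*

*Suppose moreover that $X$ and $U$ are Hilbert spaces, or that $R\in\mathcal L(X)$ is $\ell^1$-approximable. Then (i)–(iv) are also equivalent to each of the following.*

*(v) For every $\lambda\in\Pi$, inequality (1.2) holds with some $C=C(\lambda)$.*

*(vi) There are $\alpha,C>0$ such that (1.2) holds for all $\lambda\in\mathbb C^+_{-\alpha}$.*

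**Remark 1.4.** (i) Theorem 1.3 contains [15, Theorem 1.12]. In that setting $(H_3)$ is automatic, $(A_2)$ implies $(H_2)$, and *either one* of $(A_1)$ and $(A_3)$ implies $(H_1)$. Each stabilizability statement of [15] implies (i) and follows from (iii). The additional requirement $\|K\mathcal T(\cdot)x\|_{L^2}\le C\|x\|$ in [14, 15] is automatic for bounded $K$. The endpoint $\gamma=1$ is now allowed as well.

(ii) Section 5.3 examines the hypotheses. Without $(H_3)$, statement (iv) does not imply (ii), even for bounded $A$ and $B$. Without the additional hypothesis, (vi) does not imply (iv). Assumption $(H_1)$ is necessary for (iii).

(iii) We obtain no explicit bound on $K$. We also do not know whether $(H_3)$ can be omitted for arbitrary operators on $X=U=L^p(0,1)$, $p\ne2$.

**Corollary 1.5.** *Assume $(H_2)$ and $(H_3)$, and let $S(\cdot)$ be eventually norm continuous. Then the following are equivalent:*

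*(i) rapid stabilizability in $X_{-s}$ for some $s\in[0,1]$;*

*(ii) rapid stabilizability in $X$ with bounded feedback laws;*

*(iii) right invertibility of $\mathcal H(\lambda)$ for every $\lambda\in\mathbb C$.*

**Novelties.** Theorem 1.3 answers $(P1)$ affirmatively, and answers $(P2)$ under $(H_1)$–$(H_3)$. Its main content is the construction of a static linear feedback without compactness, spectral splitting or an inner product.

We first stabilize the system by a controller with memory in $U^n$, which is possible in all Banach spaces. Under $(H_3)$ we then prove an alternative. Either finitely many inputs suffice, or the state contains a copy of $W$ that can be driven freely while the remaining system still satisfies (iv). In the second case, this copy of $W$ stores the memory of the controller, and the feedback becomes static.

### 1.4 Comments on related works

The closest results are [15] and the criterion of Kunisch, Wang and Yu [12] on which it rests. For bounded Hilbert space operators, Hautus conditions and spectrum assignment were studied in [19, 8]. For analytic systems in Hilbert spaces with $\gamma<1$, the finite cost condition in $X$ is known to give a bounded Riccati feedback [13]. The recent work [9] concerns the Hautus test for exact observability, which is a different property.

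The case of a finite-dimensional unstable part is classical, in Banach spaces too; see [22, 2]. For infinite-dimensional unstable parts in Banach spaces, Egidi, Gallaun, Seifert and Tautenhahn [4] give criteria for *open-loop* stabilizability. In [4], and in the recent application [3], the passage to a feedback is made only in the Hilbert case.

Several of our tools are borrowed. Assumption $(H_1)$ and Lemma 2.1(a)–(c) belong to the theory of the critical spectrum [16]. Lemma 6.1 rests on Allan's theorem on one-sided inverses [1]. Dynamic compensation by means of Bézout identities is standard for systems over rings; see for instance [5]. The coordinates in the last step of Section 3 are those of the Byrnes–Isidori form [11]. Lemma 6.2 is a simultaneous version of the classical gliding hump argument, as in [17]. Our counterexample uses Tarbard's space [21] and an interpolation obstruction of a kind familiar from robust control [20].

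### 1.5 Structure of the paper

Section 2 collects elementary reductions. Section 3 constructs the feedback when $B$ maps into $X_1$, and Section 4 deduces the main results. Applications and counterexamples are in Section 5. Two operator-theoretic lemmas, independent of the rest, are proved in Section 6.

## 2 Preliminary results

### 2.1 Consequences of $(H_1)$

**Lemma 2.1.** *Assume $(H_1)$.*

*(a) The set $\sigma(A)\cap\Pi$ is compact.*

*(b) If this set is empty, then $S(\cdot)$ is exponentially stable.*

*(c) For every $H\in\mathcal L(X;X_1)$, the semigroup generated by $A+H$ satisfies $(H_1)$.*

*(d) For some $c>0$, the operator $A_c:=A-cR$ generates an exponentially stable semigroup.*

*Proof.* Put $R_n:=(n-A)^{-1}$. By $(H_1)$, we can fix $n$ so large that
$$E:=(I-nR_n)S(\tau)=\int_0^\infty ne^{-nh}\big(S(\tau)-S(\tau+h)\big)\,dh$$
has norm less than $1$. Let $\mathfrak B$ be a maximal commutative subalgebra of $\mathcal L(X)$ containing the semigroup. It contains $R_n$ and the other strong integrals of $S(\cdot)$ used here. Spectra in $\mathfrak B$ coincide with spectra in $\mathcal L(X)$.

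Let $\chi$ be a character of $\mathfrak B$. If $\chi(R_n)=0$, then $|\chi(S(\tau))|=|\chi(E)|<1$. Otherwise $\chi(R_n)=(n-\lambda)^{-1}$ with $\lambda\in\sigma(A)$, and every point of $\sigma(A)$ arises in this way. In that case, applying $\chi$ to
$$R_n\big(e^{\lambda\tau}-S(\tau)\big)=\big(I+(\lambda-n)R_n\big)\int_0^\tau e^{\lambda(\tau-t)}S(t)\,dt$$
gives $\chi(S(\tau))=e^{\lambda\tau}$, and so $\chi(E)=e^{\lambda\tau}\lambda/(\lambda-n)$.

Hence $|\lambda|\le\|E\|\,|\lambda-n|$ on $\sigma(A)\cap\Pi$, which proves (a). If this set is empty, then $|\chi(S(\tau))|<1$ for every $\chi$. Thus $S(\tau)$ has spectral radius less than $1$, which proves (b).

For (c), the perturbed semigroup satisfies
$$S_H(t)-S(t)=\int_0^tS(t-r)HS_H(r)\,dr.$$
Since $AH$ is bounded, $t\mapsto S(t)H$ is norm continuous. So is $S_H(\cdot)-S(\cdot)$, and the upper limit in $(H_1)$ is unchanged.

For (d), the function $\operatorname{Re}(\rho_0-z)^{-1}$ is positive on $\sigma(A)$. By (a), for large $c$,
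$$\operatorname{Re}\Big(z-\frac c{\rho_0-z}\Big)<0\qquad\text{for all }z\in\sigma(A).$$
For $\lambda\in\Pi$, the roots $z_1,z_2$ of $(\lambda-z)(\rho_0-z)+c=0$ therefore lie in $\rho(A)$. Consequently $\lambda-A_c=(z_1-A)(z_2-A)R$ is bijective from $X_1$ onto $X$. Now apply (c) and (b). ∎

### 2.2 The Bézout identity

Let $\iota$ be the embedding of $X$ in $X_{-1}$.

**Lemma 2.2.** *Assume $(H_2)$ and fix $\lambda\in\mathbb C$. The following are equivalent.*

*(a) $\mathcal H(\lambda)$ is right invertible.*

*(b) There are $P\in\mathcal L(X)$ and $Q\in\mathcal L(X;U)$ such that*
$$(\lambda-A)Pf-BQf=f,\qquad f\in X.\tag{2.1}$$

*(c) There is $\Theta\in\mathcal L(X;X\times U)$ with $|\rho_0-\lambda|\,\|\mathcal H(\lambda)\Theta-\iota\|_{\mathcal L(X;X_{-1})}<1$.*

*If these properties hold for $[A,B]$, they hold for $[A,RB]$.*

*Proof.* Clearly (a)$\Rightarrow$(b)$\Rightarrow$(c). Since $R:X_{-1}\to X$ is an isometry, (c)$\Rightarrow$(a) follows from
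$$\mathcal H(\lambda)\Big[\binom I0+(\rho_0-\lambda)\Theta\Big]R=I+(\rho_0-\lambda)\big(\mathcal H(\lambda)\Theta-\iota\big)R\quad\text{on }X_{-1}.$$
Finally, $B=(\lambda-A)RB+(\rho_0-\lambda)RB$. Hence (2.1) remains true with $RB$, $P-RBQ$ and $(\rho_0-\lambda)Q$ in place of $B$, $P$ and $Q$. ∎

We call $[A,B]$ a *Bézout pair* if $(H_1)$ holds, $B\in\mathcal L(U;X_1)$, and (2.1) can be solved for every $\lambda\in\Pi$. For such a pair, $P\in\mathcal L(X;X_1)$, because $P=R\big((\rho_0-\lambda)P+BQ+I\big)$.

**Lemma 2.3.** *Let $[A,B]$ be a Bézout pair. Let $\mathcal V$ be either the class of finite-dimensional spaces or the class of spaces isomorphic to $W$. Suppose that, for every $Q\in\mathcal L(X;U)$, the operator $QB$ is a norm limit of operators factoring through members of $\mathcal V$. Then $[A,BG]$ is a Bézout pair for some $V\in\mathcal V$ and $G\in\mathcal L(V;U)$.*

*Proof.* Let $\lambda\in\sigma(A)\cap\Pi$. By (2.1),
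$$(\lambda-A)P(I-BQ)+B(QB)Q=I.$$
Approximate $QB$ by a product $G_\lambda G'_\lambda$ through some $V_\lambda\in\mathcal V$. If the approximation is close enough, then
$$(\lambda'-A)P(I-BQ)+BG_\lambda G'_\lambda Q$$
is invertible in $\mathcal L(X)$ for all $\lambda'$ near $\lambda$. So (2.1) can be solved for $[A,BG_\lambda]$ in a neighborhood of $\lambda$.

Cover the compact set $\sigma(A)\cap\Pi$ by finitely many such neighborhoods. Take for $V$ the product of the corresponding spaces $V_\lambda$, and for $G$ the row formed by the $G_\lambda$. On $\rho(A)$, equation (2.1) is solved with $Q=0$. ∎

### 2.3 Finitely many inputs

The next lemma is classical.

**Lemma 2.4.** *If $[A,B]$ is a Bézout pair and $\dim U<\infty$, then $A+BK$ generates an exponentially stable semigroup for some $K\in\mathcal L(X;U)$.*

*Proof.* For $\lambda\in\Pi$, the operator $\lambda-A:X_1\to X$ has range of finite codimension, so it is semi-Fredholm. The set $\Pi$ is connected and meets $\rho(A)$, so the index is zero throughout $\Pi$. By the analytic Fredholm theorem [7, Section XVII.2] and Lemma 2.1(a), $\sigma(A)\cap\Pi$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity.

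Let $P_+$ be their Riesz projection. By (2.1), the finite-dimensional pair $[A|_{P_+X},P_+B]$ satisfies the Hautus rank condition, so it has a stabilizing feedback $F$. Put $K:=FP_+$. The operator $A+BK$ is block triangular and has no spectrum in $\Pi$. Lemma 2.1(b) and (c) finish the proof. ∎

## 3 Stabilizability by bounded feedback laws

This section proves the following result.

**Theorem 3.1.** *Let $[A,B]$ be a Bézout pair such that $B\in\mathcal L(U;X)$ is $W$-approximable. Then $A+BK$ generates an exponentially stable semigroup on $X$ for some $K\in\mathcal L(X;U)$.*

### 3.1 Feedback laws with memory

In this subsection $[A,B]$ is any Bézout pair. By Lemma 2.1(a), there is $\mu\in\rho(A)$ with $\operatorname{Re}\mu<0$. Put $R_\mu:=(\mu-A)^{-1}$. The change of variable
$$\zeta=(\lambda-\mu)^{-1}$$
maps $\Pi$ onto $\Lambda\setminus\{0\}$, where $\Lambda$ is a closed disc with $0$ on its boundary. Throughout this section, $\lambda$ and $\zeta$ are related in this way.

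With $A_c$ as in Lemma 2.1(d), define $\Phi(\zeta)\in\mathcal L(X\times U;X)$ by
$$\Phi(\zeta)(x,u):=x-(\lambda-A_c)^{-1}(cRx+Bu)\quad(\zeta\ne0),\qquad\Phi(0)(x,u):=x.$$
The resolvent of $A_c$ is bounded on $\Pi$. For any operator $G$ with bounded values in $X_1$, the identity
$$\lambda(\lambda-A_c)^{-1}G=G+(\lambda-A_c)^{-1}A_cG$$
shows that $\|(\lambda-A_c)^{-1}G\|=O(|\lambda|^{-1})$ on $\Pi$. Hence $\Phi$ is norm continuous on $\Lambda$ and holomorphic inside. For $\zeta\ne0$ and $f\in X$,
$$\Phi(\zeta)(x,u)=(\lambda-A_c)^{-1}f\iff x\in X_1\text{ and }(\lambda-A)x-Bu=f.\tag{3.1}$$
By (2.1) and (3.1), the map $f\mapsto(f+cPRf,\ cQRf)$ is a right inverse of $\Phi(\zeta)$.

Lemma 6.1 now gives $n\ge1$ and a polynomial
$$\Psi(\zeta)(x,u)=u+\sum_{j=1}^n\zeta^j(\Psi_jx+\Psi_j'u),\qquad\Psi_j\in\mathcal L(X;U),\quad\Psi'_j\in\mathcal L(U),$$
such that $\binom{\Phi(\zeta)}{\Psi(\zeta)}$ is invertible on $X\times U$ for all $\zeta\in\Lambda$. Write
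$$\binom{\Phi(\zeta)}{\Psi(\zeta)}^{-1}=\begin{pmatrix}N_1(\zeta)&N(\zeta)\\L_1(\zeta)&L(\zeta)\end{pmatrix}.\tag{3.2}$$
The entries are norm continuous on $\Lambda$, with $N(0)=0$ and $L(0)=I$. By (3.1),
$$N(\zeta)\in\mathcal L(U;X_1),\qquad(\lambda-A)N(\zeta)=BL(\zeta)\qquad(\zeta\ne0).\tag{3.3}$$
Also, applying $\zeta R_\mu$ to the equation $(\lambda-A)x=Bu$ gives
$$\zeta x=-R_\mu x+\zeta R_\mu Bu\qquad\text{for }(x,u)\in\ker\Phi(\zeta),\ \zeta\neq 0.\tag{3.4}$$

**Proposition 3.2.** *For every Bézout pair there are $n\ge1$, $F\in\mathcal L(X;U)$ and $G_1,\dots,G_n\in\mathcal L(U)$ such that the system*
$$\begin{cases}y'=Ay+Bu,\qquad u=Fy+\sum_{j=1}^nG_jz_j,\\ z_1'=\mu z_1+u,\qquad z_j'=\mu z_j+z_{j-1}\quad(2\le j\le n)\end{cases}\tag{3.5}$$
*is exponentially stable on $X\times U^n$.*

*Proof.* Let $\zeta\neq0$. By induction from (3.4), on $\ker\Phi(\zeta)$ we have
$$\zeta^jx=(-R_\mu)^jx+\sum_{i=1}^j\zeta^i(-R_\mu)^{j-i}R_\mu Bu.$$
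Substituting this in $\Psi$, we obtain operators $F$ and $G_j$, independent of $\zeta$, with
$$\Psi(\zeta)(x,u)=u-Fx-\sum_{j=1}^n\zeta^jG_ju\qquad\text{on }\ker\Phi(\zeta).$$
The restriction of $\Psi(\zeta)$ to $\ker\Phi(\zeta)$ is a bijection onto $U$. Together with (2.1) and (3.1), this shows that
$$(\lambda-A)x-Bu=f,\qquad u-Fx-\sum_{j=1}^n\zeta^jG_ju=g\tag{3.6}$$
has exactly one solution $(x,u)\in X_1\times U$ for each $\lambda\in\Pi$ and $(f,g)\in X\times U$.

Let $\mathbb A$ be the generator of (3.5). In the equation $(\lambda-\mathbb A)(x,z)=(f,h)$, the last $n$ components read
$$z_j=\zeta^ju+\sum_{i=1}^j\zeta^{j-i+1}h_i,\qquad\text{where }u=Fx+\sum_jG_jz_j.$$
So this equation is equivalent to (3.6) with $g=\sum_j\sum_{i\le j}\zeta^{j-i+1}G_jh_i$. Hence $\sigma(\mathbb A)\cap\Pi=\emptyset$. Since $\mathbb A$ differs from $A\oplus0$ by a bounded operator from $X\times U^n$ into $X_1\times U^n$, Lemma 2.1(b) and (c) apply. ∎

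### 3.2 Removing the memory

Call $T\in\mathcal L(W;X)$ *negligible* if $CT$ is compact for every $C\in\mathcal L(X;W)$. The negligible operators form a closed subspace $\mathcal N$. It is stable under multiplication by $\mathcal L(X)$ on the left and by $\mathcal L(W)$ on the right. Moreover,
$$G\in\mathcal L(W;X_1)\ \text{ and }\ R_\mu G\in\mathcal N\quad\Longrightarrow\quad G\in\mathcal N.\tag{3.7}$$
Indeed, $k(k-A)^{-1}G=k(\mu-A)(k-A)^{-1}R_\mu G$ belongs to $\mathcal N$. It differs from $G$ by $(k-A)^{-1}AG$, which tends to $0$ in norm as $k\to+\infty$.

*Proof of Theorem 3.1.* There are four steps.

*Step 1. We may assume that $U=W$ and $B\notin\mathcal N$.*

If $K$ stabilizes $[A,BG]$, then $GK$ stabilizes $[A,B]$. By Lemma 2.3 we may therefore assume $U=W$. Suppose that $B\in\mathcal N$. Then each $QB$ with $Q\in\mathcal L(X;W)$ is a compact operator on $W$, and so a norm limit of finite rank operators. Lemmas 2.3 and 2.4 settle this case.

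From now on $U=W$ and $B\notin\mathcal N$, and the objects of Section 3.1 refer to this pair. Set
$$T(\zeta):=R_\mu BL(\zeta)-N(\zeta),\qquad\zeta\in\Lambda.$$
This function is norm continuous, and by (3.4),
$$T(0)=R_\mu B,\qquad R_\mu N(\zeta)=\zeta T(\zeta).\tag{3.8}$$

*Step 2. No $T(\zeta)$ is negligible.*

By (3.7), $T(0)\notin\mathcal N$. The set $Z:=\{\zeta\in\Lambda:T(\zeta)\in\mathcal N\}$ is thus a closed proper subset of $\Lambda$. As $\Lambda$ is connected, it suffices to show that $Z$ is relatively open.

Let $\zeta_0\in Z$, so that $\zeta_0\ne0$. By (3.8), (3.3) and (3.7), $N(\zeta_0)\in\mathcal N$. Then $R_\mu BL(\zeta_0)=T(\zeta_0)+N(\zeta_0)\in\mathcal N$, and (3.7) gives $BL(\zeta_0)\in\mathcal N$.

Put $\Gamma:=\binom{N(\zeta_0)}{L(\zeta_0)}$. The definition of $\Phi$ now shows that $\Phi(\zeta)\Gamma\in\mathcal N$ for *every* $\zeta\in\Lambda$. The first row of (3.2) gives
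$$N(\zeta_0)=N_1(\zeta)\Phi(\zeta)\Gamma+N(\zeta)\Psi(\zeta)\Gamma,$$
so $N(\zeta)\Psi(\zeta)\Gamma\in\mathcal N$. Since $\Psi(\zeta_0)\Gamma=I$, the operator $\Psi(\zeta)\Gamma\in\mathcal L(W)$ is invertible for $\zeta$ near $\zeta_0$. For such $\zeta$ we obtain $N(\zeta)\in\mathcal N$, and then $T(\zeta)\in\mathcal N$ by (3.8). Thus $Z$ is open, and hence empty.

*Step 3. There is $C\in\mathcal L(X;W)$ with the following properties:*

*(a) $CA$ extends to an operator $C_1\in\mathcal L(X;W)$;*

*(b) $CB$ has a right inverse $E\in\mathcal L(W)$;*

*(c) for each $\lambda\in\Pi$, equation (2.1) has a solution with $CP=0$.*

By Step 2, Lemma 6.2 applies to the compact set $\{T(\zeta):\zeta\in\Lambda\}$. It gives $C_0\in\mathcal L(X;W)$ such that every $C_0T(\zeta)$ is right invertible. Let $C:=C_0R_\mu$. Then (a) holds with $C_1=C_0AR_\mu$, and (b) follows from (3.8).

For $\zeta\ne0$, the operator $CN(\zeta)=\zeta C_0T(\zeta)$ has a right inverse $E_\zeta$. If $(P,Q)$ solves (2.1), then by (3.3) so does
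$$\big(P-N(\zeta)E_\zeta CP,\ \ Q-L(\zeta)E_\zeta CP\big).$$
The first component is annihilated by $C$, which proves (c).

*Step 4. Construction of $K$.*

Put $b:=BE\in\mathcal L(W;X_1)$. Since $Cb=I$, the operator $\pi:=I-bC$ is a projection of $X$ onto $Y:=\ker C$, and it preserves $X_1$.

By Lemma 2.1(c), $\pi A=A-bC_1$, with domain $X_1$, generates a semigroup $\widehat S(\cdot)$ satisfying $(H_1)$. From $C\pi A=0$ we get $C\widehat S(t)=C$, so $Y$ is invariant. The restriction of $\widehat S(\cdot)$ to $Y$ satisfies $(H_1)$, and its generator is
$$A_0:=\pi A,\qquad D(A_0)=X_1\cap Y.$$
Let $B_0:=\pi B\in\mathcal L(W;D(A_0))$. For $f\in Y$ and $(P,Q)$ as in Step 3(c), we have $Pf\in D(A_0)$. Applying $\pi$ to (2.1) gives
$$(\lambda-A_0)Pf-B_0Qf=f.$$
So $[A_0,B_0]$ is a Bézout pair with state space $Y$ and control space $W$.

Apply Proposition 3.2 to this pair, and identify its memory space $W^n$ with $W$. We obtain $F_1,F_2\in\mathcal L(Y\times W;W)$ such that
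$$\mathbb A_0(y,z):=\big(A_0y+B_0F_1(y,z),\ F_2(y,z)\big)$$
generates an exponentially stable semigroup on $Y\times W$.

For $\varepsilon>0$, the map $J(y,z):=y+\varepsilon bz$ is an isomorphism of $Y\times W$ onto $X$, and it carries $D(A_0)\times W$ onto $X_1$. Define
$$K:=-EC_1+\big((I-ECB)F_1+\varepsilon EF_2\big)J^{-1}\in\mathcal L(X;W).$$
Since $B(I-ECB)=B_0$, we have
$$(A+BK)J(y,z)=A_0y+\varepsilon\pi Abz+B_0F_1(y,z)+\varepsilon bF_2(y,z).$$
In other words,
$$J^{-1}(A+BK)J=\mathbb A_0+\varepsilon\begin{pmatrix}0&\pi Ab\\0&0\end{pmatrix}.$$
The operator $\pi Ab:W\to Y$ is bounded, and neither it nor $\mathbb A_0$ depends on $\varepsilon$. Exponential stability persists under small bounded perturbations. For small $\varepsilon$, the feedback $K$ therefore has the required property. ∎

## 4 Proofs of Theorem 1.3 and Corollary 1.5

*Proof of Theorem 1.3.* The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) and (vi)$\Rightarrow$(v) are immediate.

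*Step 1. (i)$\Rightarrow$(iv).* For $\lambda\in\Pi$ and $f\in X$, put $Pf:=(\lambda-M)^{-1}f$ and $Qf:=KPf$. Then $P\in\mathcal L(X;X_{-1})$ and $Q\in\mathcal L(X;U)$, and (2.1) holds in $X_{-2}$ by (1.1). It follows that $P=R\big((\rho_0-\lambda)P+BQ+I\big)\in\mathcal L(X)$. Lemma 2.2 gives (iv).

*Step 2. (iv)$\Rightarrow$(iii).* By two applications of Lemma 2.2, $[A,R^2B]$ is a Bézout pair. By $(H_3)$ and Theorem 3.1, $A+R^2BK_0$ generates an exponentially stable semigroup on $X$ for some $K_0\in\mathcal L(X;U)$. Set
$$K:=K_0R^2\in\mathcal L(X_{-2};U).$$
The isomorphism $R^2:X_{-2}\to X$ shows that $A+BK$, with domain $X_{-1}$, generates an exponentially stable semigroup $\mathcal T(\cdot)$ on $X_{-2}$.

Let $y_0\in X_{-1}$ and $y:=\mathcal T(\cdot)y_0$. Then $y\in C^1([0,\infty);X_{-2})$ and
$$y'=A_cy+g,\qquad g:=(BK+cR)y.$$
Since $BK+cR\in\mathcal L(X_{-2};X_{-1})$, we have $g\in C^1([0,\infty);X_{-1})$. There are $\alpha,C>0$, independent of $y_0$, with
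$$\|g(t)\|_{X_{-1}}+\|g'(t)\|_{X_{-1}}\le Ce^{-\alpha t}\|y_0\|_{X_{-1}}.$$
The semigroup $S_c(\cdot)$ generated by $A_c$ commutes with $R^s$. It is therefore an exponentially stable $C_0$-semigroup on every $X_{-s}$. Duhamel's formula and an integration by parts give
$$y(t)=S_c(t)y_0+A_c^{-1}\Big(S_c(t)g(0)-g(t)+\int_0^tS_c(t-r)g'(r)\,dr\Big).$$
Because $A_c^{-1}\in\mathcal L(X_{-1};X)$, the second term is continuous with values in $X$. Its norm in $X$ is at most $C'e^{-\alpha't}\|y_0\|_{X_{-1}}$ for some $\alpha',C'>0$.

Hence $\mathcal T(\cdot)$ restricts to an exponentially stable $C_0$-semigroup on $X_{-s}$ for each $s\in[0,1]$. The generator of this restriction is a restriction of $A+BK$, which is (1.1).

*Step 3. (ii)$\Rightarrow$(vi).* The resolvent $P_\lambda:=(\lambda-M)^{-1}$ is bounded in $\mathcal L(X)$ on some $\mathbb C^+_{-\alpha}$. For $f\in X$ and $\varphi\in D(A^*)$, (1.1) gives
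$$\langle f,\varphi\rangle=\langle P_\lambda f,(\lambda-A^*)\varphi\rangle-\langle KP_\lambda f,B^*\varphi\rangle.$$
Taking the supremum over $\|f\|\le1$ yields (vi). With Hilbert space adjoints, $\lambda$ is replaced by $\bar\lambda$, which affects neither (v) nor (vi).

*Step 4. (v)$\Rightarrow$(iv) under the additional hypothesis.* Fix $\lambda\in\Pi$. We have
$$\|(\rho_0-A^*)\varphi\|\le\|(\lambda-A^*)\varphi\|+|\rho_0-\lambda|\,\|\varphi\|.$$
So (1.2) shows that $\mathcal H(\lambda)^*$ is bounded below, and $\mathcal H(\lambda)$ is onto. In Hilbert spaces it is then right invertible.

Suppose instead that $R$ is $\ell^1$-approximable. Then so is $\iota=(\rho_0-A)R$. By the open mapping theorem, every operator from $\ell^1$ to $X_{-1}$ lifts through $\mathcal H(\lambda)$: choose bounded preimages for the images of the unit vectors. Thus $\iota$ is a norm limit of operators $\mathcal H(\lambda)\Theta$, and Lemma 2.2(c) applies. ∎

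*Proof of Corollary 1.5.* For every $\alpha>0$, the semigroup generated by $A+\alpha$ is eventually norm continuous. Replacing $A$ and $\rho_0$ by $A+\alpha$ and $\rho_0+\alpha$ changes neither $R$ nor the spaces $X_{-s}$. It remains to apply Theorem 1.3 to each pair $[A+\alpha,B]$. ∎

## 5 Examples

### 5.1 Generators with interior regularity

**Proposition 5.1.** *Let $\Omega\subset\mathbb R^d$ be a nonempty open set.*

*(a) If $X=L^p(\Omega)$ with $1\le p<\infty$ and $D(A)\subset W^{1,p}_{\rm loc}(\Omega)$, then $R$ is $\ell^p$-approximable.*

*(b) If $X=C_0(\Omega)$ and $D(A)\subset C^1(\Omega)$, then $R$ is $c_0$-approximable.*

*In both cases, $(H_2)$ implies $(H_3)$ for every Banach space $U$.*

*Proof.* (a) Up to a null set, partition $\Omega$ into cubes $q_1,q_2,\dots$ with closures in $\Omega$. By the closed graph theorem, $f\mapsto(Rf)|_{q_k}$ is bounded into $W^{1,p}(q_k)$. Given $\varepsilon>0$, subdivide each $q_k$ into finitely many cubes, and let $E$ be the operator of averaging over all the resulting cubes. By Poincaré's inequality, the subdivisions can be chosen so that
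$$\|(I-E)Rf\|_{L^p(q_k)}\le2^{-k}\varepsilon\|f\|\qquad\text{for all }k\text{ and }f.$$
Then $\|R-ER\|\le\varepsilon$, and $E$ is a contractive projection onto a copy of $\ell^p$.

(b) By the closed graph theorem, the functions $Rf$ with $\|f\|\le1$ are locally uniformly Lipschitz. Choose a locally finite continuous partition of unity $(\phi_k)$ with nonempty compact supports, on each of which these functions oscillate by at most $\varepsilon$. Pick $x_k\in\operatorname{supp}\phi_k$. Then $Eg:=\sum_kg(x_k)\phi_k$ factors through $c_0$, and $\|R-ER\|\le\varepsilon$.

The last assertion follows from $R^2B=R(RB)$. ∎

Thus (i)–(iv) of Theorem 1.3 are equivalent for every analytic semigroup of this kind and every $B\in\mathcal L(U;X_{-1})$. The domain may be unbounded, and no boundary regularity is required. On $L^1(\Omega)$, the Hautus inequality itself is necessary and sufficient.

### 5.2 The heat equation with a complex potential

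A measurable set $\omega\subset\mathbb R^d$ is *thick* if $\inf_x|\omega\cap(x+\mathcal O)|>0$ for some ball $\mathcal O$. For parabolic equations controlled from thick sets, feedback laws in $L^2$ are constructed in [10]. Open-loop stabilizability in $L^p$ is proved in [4] for constant coefficients.

**Theorem 5.2.** *Let $1\le p<\infty$ and $V\in L^\infty(\mathbb R^d;\mathbb C)$, and let $\omega$ be thick. Then*
$$y_t=\Delta y+Vy+\chi_\omega u$$
*is rapidly stabilizable in $X=L^p(\mathbb R^d)$ by bounded feedback laws with values in $U=L^p(\mathbb R^d)$.*

We use unique continuation from sets of positive measure [6, 18]: if $\varphi\in W^{2,2}_{\rm loc}$ satisfies $|\Delta\varphi|\le C|\varphi|$ in a ball and vanishes on a subset of positive measure, then $\varphi=0$.

**Lemma 5.3.** *Let $q$ be a cube contained in an open ball $\mathcal O$. Let $2\le r<\infty$ and $m,\theta,\varepsilon>0$. There is $C>0$ with the following property. Whenever $\|a\|_{L^\infty(\mathcal O)}\le m$ and $\omega'\subset\mathcal O$ has measure at least $\theta$, there are $y\in C_c^\infty(\mathcal O)$ and $u\in L^r(\mathcal O)$ with*
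$$\|y\|_{W^{2,r}}+\|u\|_{L^r}\le C,\qquad\|(a-\Delta)y-\chi_{\omega'}u-\chi_q\|_{L^r}\le\varepsilon.$$

*Proof.* Suppose that $C=n$ fails for some $a_n$ and $\omega_n$, for every $n$. By Hahn–Banach separation, there are unit vectors $\varphi_n\in L^{r'}(\mathcal O)$ with
$$\Big|\int_q\varphi_n\Big|\ge\varepsilon,\qquad(a_n-\Delta)\varphi_n\to0\ \text{ in }W^{-2,r'}(\mathcal O),\qquad\chi_{\omega_n}\varphi_n\to0\ \text{ in }L^{r'}(\mathcal O).$$
Let $\psi\in C_c^\infty(\mathcal O)$. The difference between $(1-\Delta)(\psi\varphi_n)$ and $\psi(a_n-\Delta)\varphi_n$ is bounded in $W^{-1,r'}$ and supported in $\operatorname{supp}\psi$. So $(1-\Delta)(\psi\varphi_n)$ is precompact in $W^{-2,r'}(\mathbb R^d)$, and $\psi\varphi_n$ is precompact in $L^{r'}$.

Along a subsequence, $\varphi_n$ therefore converges in $L^1(\mathcal O)$ to some $\varphi\in L^{r'}(\mathcal O)$, while $a_n\to a$ and $\chi_{\omega_n}\to\kappa$ weakly-$*$ in $L^\infty$. In the limit,
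$$\Delta\varphi=a\varphi,\qquad\kappa\varphi=0,\qquad\int_{\mathcal O}\kappa\ge\theta,\qquad\int_q\varphi\ne0.$$
Interior regularity gives $\varphi\in W^{2,2}_{\rm loc}$, and this contradicts unique continuation. ∎

*Proof of Theorem 5.2.* The operator $A=\Delta+V$ generates an analytic semigroup. Since $(1-\Delta)^{-1}$ is convolution with a $W^{1,1}$ kernel, $D(A)\subset W^{1,p}$. By Proposition 5.1 and Corollary 1.5, it suffices to verify Lemma 2.2(c) for each $\lambda\in\mathbb C$.

Let $q:=[0,h)^d$. For $k\in h\mathbb Z^d$, let $f_k$ be the mean of $f$ on $k+q$, and put $E_hf:=\sum_kf_k\chi_{k+q}$. Poincaré's inequality in $L^{p'}$ and duality give $\|(1-\Delta)^{-1}(I-E_h)\|_{\mathcal L(L^p)}=O(h)$. Also,
$$R=\big(I+R(1-\rho_0+V)\big)(1-\Delta)^{-1}.$$
We can therefore fix $h$ with $|\rho_0-\lambda|\,\|R(I-E_h)\|<1/2$.

Choose a ball $\mathcal O\supset q$ with $\inf_x|\omega\cap(x+\mathcal O)|>0$. Apply Lemma 5.3 on each translate $k+\mathcal O$, with $a=\lambda-V$ and $r=\max\{p,2\}$. We obtain uniformly bounded pairs $(y_k,u_k)$ supported in $k+\mathcal O$, with
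$$\|(\lambda-A)y_k-\chi_\omega u_k-\chi_{k+q}\|_{L^r}\le\varepsilon.$$
These balls have bounded overlap. Hence $\Theta f:=\sum_kf_k\,(y_k,u_k)$ defines an element of $\mathcal L(X;X\times U)$, and
$$\|\mathcal H(\lambda)\Theta-E_h\|_{\mathcal L(L^p)}\le C(h,\mathcal O,p)\,\varepsilon.$$
For small $\varepsilon$, this gives Lemma 2.2(c). ∎

### 5.3 The role of the assumptions

**Proposition 5.4.** *(a) There are a separable Banach space $X=U$ and $A,B\in\mathcal L(X)$ for which statement (iv) of Theorem 1.3 holds and (ii) fails.*

*(b) There is a pair satisfying $(H_1)$–$(H_3)$ and (vi) for which (iv) fails.*

*(c) Under $(H_2)$ alone, statement (iii) implies $(H_1)$.*

*Proof.* (a) Tarbard [21, Chapter 4] constructed a separable real Banach space whose algebra of bounded operators, modulo the compact ones, is isomorphic to the convolution algebra $\ell^1(\{0,1,2,\dots\})$. Let $X$ be its complexification. There is then a unital homomorphism $\vartheta$ of $\mathcal L(X)$ onto the algebra of absolutely convergent power series on the closed unit disc. Choose $Z\in\mathcal L(X)$ with $\vartheta(Z)(z)=z$, and put
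$$A:=3Z-I,\qquad B:=Z^2.$$
The identity
$$(\lambda-A)(\lambda+1+3Z)+9B=(\lambda+1)^2I$$
shows that $\mathcal H(\lambda)$ is right invertible for every $\lambda\ne-1$.

Suppose that $K\in\mathcal L(X)$ is stabilizing, and let $g:=\vartheta(A+BK)$. Point evaluations are characters, so the values of $g$ lie in $\sigma(A+BK)$. Thus $\operatorname{Re}g<0$ on the disc, and the Schwarz lemma gives $|g'(0)|\le2|\operatorname{Re}g(0)|$. But $g(z)=-1+3z+O(z^2)$, a contradiction.

(b) Take $X=\ell^2$, $U=\ell^1$, $A=0$, and let $B$ be a bounded surjection. Then $B^*$ is bounded below, so (vi) holds. A right inverse of $\mathcal H(0)=[0,-B]$ would embed $\ell^2$ isomorphically in $\ell^1$, which is impossible.

(c) Let $K$ be as in (iii). The operator $M':=A+BK$, with domain $X_{-1}$, generates a $C_0$-semigroup on $X_{-2}$, and this semigroup is similar to its restriction to $X_{-1}$. By (1.1), the generator of that restriction extends the generator $M$ given by (iii) for $s=1$, so the two coincide.

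Hence the semigroup generated by $M'$ is exponentially stable and satisfies $(H_1)$. Since $BK\in\mathcal L(X_{-2};D(M'))$, Lemma 2.1(c) shows that $S(\cdot)$ satisfies $(H_1)$ on $X_{-2}$, and therefore on $X$. ∎

## 6 Appendices

### 6.1 Completion of a right invertible function

**Lemma 6.1.** *Let $\Lambda$ be a closed disc containing $0$. Let $\Phi:\Lambda\to\mathcal L(X\times U;X)$ be norm continuous, holomorphic in the interior, and right invertible at every point, with $\Phi(0)=[I,0]$. Then there is an $\mathcal L(X\times U;U)$-valued polynomial $\Psi$, with $\Psi(0)=[0,I]$, such that $\binom{\Phi(\zeta)}{\Psi(\zeta)}$ is invertible for all $\zeta\in\Lambda$.*

*Proof.* Let $\mathfrak A(Y;Z)$ be the space of continuous $\mathcal L(Y;Z)$-valued functions on $\Lambda$ that are holomorphic inside, with the supremum norm. Polynomials are dense in it.

We first find $\Theta\in\mathfrak A(X;X\times U)$ with $\Phi\Theta=I$, following [1]. The products $\Phi\Theta$ form a right ideal of the Banach algebra $\mathfrak A:=\mathfrak A(X;X)$. Suppose that it is proper. It then lies in a maximal right ideal $\mathfrak m$, which is closed.

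Multiplication by the central element $\zeta I$ induces a bounded endomorphism of the simple module $\mathfrak A/\mathfrak m$. Let $\zeta_0$ belong to its spectrum. A non-invertible endomorphism of a simple module is zero, so $(\zeta-\zeta_0)\mathfrak A\subset\mathfrak m$. This forces $\zeta_0\in\Lambda$. By the density of polynomials, $\mathfrak m$ contains every element of $\mathfrak A$ vanishing at $\zeta_0$. If $\Theta_0$ is a right inverse of $\Phi(\zeta_0)$, then
$$I=\Phi\Theta_0+(I-\Phi\Theta_0)\in\mathfrak m,$$
a contradiction. So $\Theta$ exists.

Now $e:=I-\Theta\Phi$ is an idempotent of $\mathfrak A(X\times U;X\times U)$, and $e(\zeta)$ has range $\ker\Phi(\zeta)$. The idempotents $\zeta\mapsto e(t\zeta)$, $0\le t\le1$, form a continuous path from the constant $e(0)$ to $e$. Sufficiently close idempotents $e',e''$ are intertwined by the invertible element $e''e'+(I-e'')(I-e')$. Hence $Ve=e(0)V$ for some invertible element $V$ of this algebra. As $V(0)$ commutes with $e(0)$, we may replace $V$ by $V(0)^{-1}V$ and assume $V(0)=I$.

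The operator $V(\zeta)$ maps $\ker\Phi(\zeta)$ bijectively onto $\ker\Phi(0)=\{0\}\times U$. So $\Psi_0:=[0,I]V$ makes $\binom\Phi{\Psi_0}$ invertible on $\Lambda$, and $\Psi_0(0)=[0,I]$. Any sufficiently close polynomial approximation of $\Psi_0$ with the same value at $0$ can serve as $\Psi$. ∎

### 6.2 A simultaneous gliding hump argument

**Lemma 6.2.** *Let $\mathcal F\subset\mathcal L(W;X)$ be a nonempty norm compact set containing no negligible operator. Then there is $C\in\mathcal L(X;W)$ such that $CT$ is right invertible for every $T\in\mathcal F$.*

*Proof.* Noncompactness of an operator is an open condition. So there are finitely many $C_1,\dots,C_l\in\mathcal L(X;W)$ such that, for each $T\in\mathcal F$, some $C_iT$ is not compact. After composing with $(C_1,\dots,C_l):X\to W^l\cong W$, we may assume that $X=W$ and that no $T\in\mathcal F$ is compact.

Let $\nu(T)$ be the infimum of $\|T|_Y\|$ over the closed subspaces $Y\subset W$ of finite codimension. The function $\nu$ is $1$-Lipschitz, and it is positive on $\mathcal F$. To see the latter, take a sequence $(x_i)$ in the unit ball with $\|Tx_i-Tx_j\|\ge\varepsilon>0$ for $i\ne j$. Given $Y$, pass to a subsequence that converges in $W/Y$. Then $\operatorname{dist}(x_i-x_{i+1},Y)\to0$, and so $\|T|_Y\|\ge\varepsilon/2$.

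Put $\delta:=\frac14\min_{\mathcal F}\nu>0$. Choose a $\delta$-net $T_1,\dots,T_m$ in $\mathcal F$, and set $\eta_k:=2^{-k}\delta/(4m)$. Write each integer $k\ge1$ as
$$k=k(n,j):=(n-1)m+j,\qquad n\ge1,\quad1\le j\le m.$$
Let $(e_n)$ be the unit vector basis of $W$, and let $\pi_r$ be the projection onto the first $r$ coordinates.

We construct integers $0=r_0<r_1<\cdots$ and unit vectors $w_k$ by induction. Given $r_{k-1}$, with $k=k(n,j)$, take a finite $\eta_k$-net $\mathcal F_k$ of $\mathcal F$. The subspace
$$\ker\pi_{r_{k-1}}\cap\bigcap_{T\in\mathcal F_k}\ker(\pi_{r_{k-1}}T)$$
has finite codimension. It therefore contains a unit vector $w_k$ with $\|T_jw_k\|\ge3\delta$. The set $\{w_k\}\cup\{Tw_k:T\in\mathcal F\}$ is compact, so there is $r_k>r_{k-1}$ such that $\|(I-\pi_{r_k})x\|\le\eta_k$ on this set. With $E_k:=\pi_{r_k}-\pi_{r_{k-1}}$, we obtain
$$\|(I-E_k)w_k\|\le\eta_k,\qquad\|(I-E_k)Tw_k\|\le2\eta_k\quad\text{for all }T\in\mathcal F.\tag{6.1}$$
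In particular $\|E_kT_jw_k\|\ge2\delta$. Choose a functional $f_k$ of norm one with $f_k=f_kE_k$ and $|f_k(T_jw_k)|\ge2\delta$.

Define
$$Cx:=\sum_{n\ge1}\Big(\sum_{j=1}^mf_{k(n,j)}(x)\Big)e_n,\qquad V_je_n:=w_{k(n,j)}.$$
The projections $E_k$ have disjoint supports, so $\|C\|\le m$. For the same reason, and by the first inequality in (6.1), each $V_j$ extends to a bounded operator on $W$.

Let $T\in\mathcal F$, and choose $j$ with $\|T-T_j\|\le\delta$. For $k=k(n,j)$,
$$CTV_je_n=f_k(Tw_k)\,e_n+C(I-E_k)Tw_k,\qquad\delta\le|f_k(Tw_k)|\le\|T\|.$$
The first terms define an invertible diagonal operator whose inverse has norm at most $1/\delta$. By (6.1), the second terms define an operator of norm at most $2m\sum_k\eta_k=\delta/2$. Hence $CTV_j$ is invertible, and $CT$ is right invertible. ∎
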